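# Annealed Thermostats Abandon Interpolating Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The Santa algorithm of Chen et al. (2016) seeks a global minimum by cooling a stochastic gradient thermostat. We ask whether it can settle at a minimizer that fits every training example, where the minibatch noise vanishes. We study the Euler form of the algorithm at an isolated minimizer of this kind, in any dimension and for any learning rate. Without injected noise, asymptotic convergence is possible only if the temperatures are *summable*, and this condition is sharp. With small injected noise, convergence fails almost surely for logarithmic cooling and for every schedule $\beta_t=t^\gamma$ with $\gamma<1$. In both cases, excursions of a fixed size recur forever, although the temperature tends to zero. For the one-dimensional diffusion model we also determine where the excursions lead. Under slow polynomial cooling the thermostat converges almost surely to a *non-global* minimum, however deep the global well is.

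## 1 Introduction

Simulated annealing rests on the principle that slower cooling is safer. If the temperature falls slowly enough, the process escapes poor local minima and concentrates on the global one (Hajek, 1988). Chen et al. (2016) brought this idea to large-scale learning with Santa. It combines annealing, an RMSprop preconditioner, and element-wise momentum weights learned by a thermostat.

A thermostat enforces the temperature by feedback: it removes friction whenever the kinetic energy is below target. Its standard justification assumes gradient noise of constant covariance. This assumption fails most severely at an *interpolating* minimizer, where every example has zero gradient. Such points are the easiest targets for stochastic gradient descent (SGD), which converges to them linearly with a constant learning rate. It is natural to ask whether an annealed thermostat that has found one can stay there.

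We show that slow cooling prevents this.

*i)* Without injected noise, the iterates almost surely keep leaving a fixed ball around the minimizer whenever $\sum_t1/\beta_t=\infty$. With small injected noise, the same holds for every regularly varying schedule of index $\gamma<1$ (Theorem 2). These results concern the discrete algorithm, with true minibatches and the adaptive preconditioner.

*ii)* If $\sum_t1/\beta_t<\infty$, local convergence is restored (Theorem 3). The threshold involves no barrier height.

*iii)* In a one-dimensional diffusion model, with injected noise of any positive strength and slow polynomial cooling, the limit is almost surely a non-global minimizer (Theorem 5).

Section 2 reviews related work, and Section 3 describes the algorithm. The results are stated in Section 4 and illustrated in Section 5. All proofs are in the Supplementary Material.

## 2 Preliminaries

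We write $\odot$ and $\oslash$ for element-wise product and division. Square roots of vectors are element-wise. The objective is $U=\frac1N\sum_{k=1}^NU_k$, with $U_k\in C^2(\mathbb R^d)$. A minibatch consists of $m\ge2$ indices drawn uniformly with replacement. The average of $\nabla U_k(\theta_{t-1})$ over the $t$-th minibatch is denoted $\tilde f_t$.

Thermostats for noisy gradients were introduced by Jones and Leimkuhler (2011) and Ding et al. (2014). At fixed temperature and constant noise covariance, Leimkuhler et al. (2020) prove exponential relaxation, and Delande (2024) computes the low-temperature spectral gap. Sekkat and Stoltz (2021) quantify the sampling bias caused by a non-constant covariance. These works do not treat annealing.

For kinetic annealing with prescribed friction, Journel and Monmarché (2021) prove convergence under slow logarithmic cooling. They also show that under faster-than-logarithmic cooling, any non-degenerate local minimum can trap the process. In Theorem 5, by contrast, the global minimum is reached in the limit with probability zero.

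Under interpolation, Gess and Kassing (2023) prove linear convergence of momentum SGD with fixed hyperparameters. Karoni et al. (2026) prove linear convergence of an element-wise adaptive friction method with exact gradients. Their friction relaxes to a positive constant and tracks no temperature. Adam can oscillate persistently because of its preconditioner (Fong and Yang, 2026), whereas our instability occurs however small the preconditioned step is.

The closest work is that of Chemnitz and Engel (2024). They show that the sign of a Lyapunov exponent decides whether SGD can accumulate at an interpolating minimizer. Their hyperparameters are fixed, and the case of a zero exponent is left aside. A thermostat moves its hyperparameters across the stability boundary, so we must treat that case as well.

Like Chemnitz and Engel, we use homogeneous Lyapunov functions built from moment exponents, a method due to Baxendale and Stroock (1988). The degenerate case excluded in Lemma 1 is related to the semigroups of Protasov and Voynov (2017). The idea that feedback can tune a system to the edge of instability appears in Moreau and Sontag (2003) and Patzelt and Pawelzik (2011). Power laws caused by multiplicative minibatch noise are studied by Gürbüzbalaban et al. (2021).

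## 3 Santa at an Interpolating Minimum

Fix a learning rate $\eta>0$ and parameters $\lambda>0$, $\sigma\in[0,1)$ and $A\ge0$. Let $T_t=\eta/\beta_t$, where $0<\beta_t\uparrow\infty$. With independent standard Gaussian vectors $\zeta_t$, the exploration stage in Euler form is

$$
\begin{aligned}
v_t&=\sigma v_{t-1}+(1-\sigma)N^{-2}\tilde f_t\odot\tilde f_t,\qquad g_t=1\oslash\sqrt{\lambda+\sqrt{v_t}},\\
\alpha_t&=\alpha_{t-1}+u_{t-1}\odot u_{t-1}-T_t\mathbf 1,\\
u_t&=(\mathbf 1-\alpha_t)\odot u_{t-1}-\eta g_t\odot\tilde f_t+\sqrt{2AT_tg_{t-1}}\odot\zeta_t,\\
\theta_t&=\theta_{t-1}+g_t\odot u_t .
\end{aligned}\tag{1}
$$

The choice $A=\sqrt\eta$ gives the implementation-oriented version in the supplement of Chen et al. (2016). The choice $A=0$ gives the Euler form of their variant Santa-r. We run (1) indefinitely and never freeze $\alpha$.

**Assumption 1.** The point $\theta^*$ satisfies $\nabla U_k(\theta^*)=0$ for all $k$. Put $H_k=(\eta/\lambda)\nabla^2U_k(\theta^*)$. For every $y\ne0$ and every coordinate $i$, the numbers $(H_ky)_i$, $1\le k\le N$, are not all equal.

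The second part says that near $\theta^*$, each coordinate of the gradient noise has variance of order $|\theta-\theta^*|^2$. It holds for generic consistent least-squares problems with $N>d$.

Let $\tilde H$ be the minibatch average of the $H_k$. Use the coordinates $x=(y,u)$, where $y=\sqrt\lambda(\theta-\theta^*)$. With frozen weights $\alpha$, the linearization of (1) is the random matrix

$$
M(\alpha):(y,u)\mapsto(y+u',u'),\qquad u'=(\mathbf 1-\alpha)\odot u-\tilde Hy .
$$

In these coordinates the injected noise has strength $a=A/\sqrt\lambda$.

**The mechanism.** Summing the update for $\alpha$ shows that either the weights drift to $-\infty$, or the accumulated kinetic energy keeps up with $\sum_tT_t$. Near $\theta^*$, weak injected noise cannot supply this energy. The thermostat therefore lowers the friction until the minibatch noise is amplified. This amplification is random and multiplicative, while $\alpha$ responds only at rate $|u|^2$. The response is too slow to keep all the resulting bursts small. The next section makes this precise.

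## 4 Theoretical Results

### 4.1 Failure of convergence

The key fact is that no choice of weights makes the linearization neutral.

**Lemma 1.** Let Assumption 1 hold. Fix $\alpha\in\mathbb R^d$ and a bounded open interval $J\subset(1,\infty)$ with $\sup J\ge2$. There are $q\in J$ and a continuous function $\phi$, positively homogeneous of degree $q$, such that

$$
\mathbb E\,\phi(M(\alpha)x)-\phi(x)\ge|x|^q\qquad\text{for all }x .
$$

The function $\phi$ need not be positive. This allows one inequality to cover stable, unstable and critical weights.

**Theorem 2.** Let Assumption 1 hold, and suppose that either

1. $A=0$ and $\sum_t1/\beta_t=\infty$; or
2. $\beta_t$ is regularly varying with index $\gamma\in[0,1)$, and $0<a\le a_0$, where $a_0>0$ depends only on $\gamma$ and the law of $\tilde H$.

Then there is a deterministic $\varepsilon_0>0$ such that, from every initial state, almost surely

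$$
\limsup_{t\to\infty}|\theta_t-\theta^*|\ge\varepsilon_0,
$$

unless $A=0$ and $\theta_t=\theta^*$ for all large $t$. In case 1, $\varepsilon_0$ does not depend on the schedule.

The exception is exact arrival in finite time. By (1), it can occur from a state other than $(\theta,u)=(\theta^*,0)$ only if some weight equals $1$ exactly.

Case 2 includes $\beta_t\propto\log t$ and $\beta_t\propto t^\gamma$. Chen et al. (2016) select $\gamma$ from $0.1,0.2,\dots,1$ for their feedforward networks. Case 1 covers all these values, and case 2 covers all but the last.

The condition $a\le a_0$ corresponds to a large data set. With a flat prior, their scaling is $U_k=-N\log p(\text{example }k\mid\theta)$. Repeat every example $r$ times and divide $\eta$ by $r$. The law of $\tilde H$ is unchanged, while $a=\sqrt{\eta/\lambda}$ shrinks by a factor $\sqrt r$.

### 4.2 Sharpness and the splitting scheme

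Call $\bar\alpha$ *stable* if products of independent copies of $M(\bar\alpha)$ tend to zero in mean square. For example, $\bar\alpha=\mathbf 1$ is stable when $\nabla^2U(\theta^*)\succ0$ and $\eta/\lambda$ is small, because then $\mathbb E(I-\tilde H)^2\prec I$.

**Theorem 3.** Let Assumption 1 hold, let $\bar\alpha$ be stable, and suppose that $\sum_t1/\beta_t<\infty$. Fix $A\ge0$ and $\delta>0$. If (1) is started late enough, with $(\theta,u,\alpha,v)$ close enough to $(\theta^*,0,\bar\alpha,0)$, then $\theta_t\to\theta^*$ with probability at least $1-\delta$.

So whenever stable weights exist, summability is the exact criterion for Santa-r. With small injected noise, the critical polynomial exponent is $\gamma=1$.

The instability also affects the symmetric splitting scheme of Chen et al. (2016).

**Corollary 4.** Use the splitting scheme, and fix $R>0$. Assume the hypotheses of Theorem 2, with $a_0$ and $\varepsilon_0$ now also depending on $R$. Almost surely on the event $\{\limsup_t|\alpha_t|_\infty<R\}$,

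$$
\limsup_{t\to\infty}\big(|\theta_t-\theta^*|+|u_t|\big)\ge\varepsilon_0,
$$

unless $A=0$ and $(\theta_t,u_t)=(\theta^*,0)$ eventually.

### 4.3 Convergence to a non-global minimum

To follow the excursions, we use the diffusion underlying Santa, in one dimension and with constant metrics. Minibatch noise enters through a state-dependent intensity $s$, as in Gess and Kassing (2023):

$$
\begin{aligned}
d\theta&=p\,dt,\\
dp&=-\big(U'(\theta)+\xi p\big)dt+\sqrt{2\big(s(\theta)+AT_t\big)}\,dW,\\
d\xi&=(p^2-T_t)\,dt .
\end{aligned}\tag{2}
$$

**Assumption 2.** The functions $U$ and $s$ are smooth on a circle, and all critical points of $U$ are non-degenerate. There is a unique global minimizer $\theta^*$, and the set $\mathcal M$ of other local minimizers is non-empty. The intensity $s\ge0$ vanishes exactly at $\theta^*$, and $s''(\theta^*)>0$.

**Theorem 5.** Let Assumption 2 hold and let $A>0$. There is $\gamma_0>0$ with the following property. If $T_t=t^{-\gamma}$ for $t\ge1$, with $0<\gamma\le\gamma_0$, then from every initial state, $\theta_t$ converges almost surely to a point of $\mathcal M$.

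The theorem places no condition on the depths of the wells or on the size of the minibatch noise. In this model the time average of $U(\theta_t)$ therefore tends to a value strictly above $\min U$. This average is the continuous-time analog of the quantity in Theorem 2 of Chen et al. (2016), whose bound is conditional on assumptions about a Poisson equation.

## 5 Illustration

**A convex problem.** Take $d=1$, $N=2$, $U_1=\theta^2/2$ and $U_2=\theta^2$. With a small learning rate, SGD contracts at every step, whichever minibatch is drawn. Yet Assumption 1 holds. Barring exact arrival, Santa-r with $\beta_t=\sqrt t$ almost surely fails to converge to $0$, for every $\eta>0$. With $\beta_t=t^2$ and small $\eta/\lambda$, it converges locally.

**A double well.** Take $U(\theta)=2-\cos\theta-\cos2\theta$ and $s=bU$, for any $b>0$. The global well at $0$ has depth $25/8$, and the local well at $\pi$ has depth $9/8$. For all small $\gamma$, the solution of (2) converges to $\pi$ almost surely, even if it starts at rest at $0$.

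## 6 Conclusions

At an interpolating minimizer, slow cooling forces a thermostat to destabilize the solution it has found. We gave an exact criterion for Santa-r and the critical exponent for Santa with small injected noise. In a diffusion model, the thermostat almost surely selects a non-global minimum.

The results are asymptotic, and the constants $\varepsilon_0$, $a_0$ and $\gamma_0$ are not explicit. We leave open manifolds of minimizers, unbounded weights in the splitting scheme, and Theorem 5 in higher dimensions.

# Supplementary Material

Positive constants $c,C$ may change from line to line. Let $\phi$ be continuous and positively homogeneous of degree $q$. By uniform continuity on bounded sets, for every $\delta>0$,

$$
|\phi(x+e)-\phi(x)|\le\delta|x|^q+C_\delta|e|^q .\tag{3}
$$

## A Proof of Lemma 1

Choose a basis in which the finitely many values of $M(\alpha)$ are block upper triangular, with irreducible diagonal blocks. Fix one block, of dimension $\ell$, and let $B$ be the random matrix induced on it. Write $B^{(n)}$ for a product of $n$ independent copies, and put

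$$
P_n(x)=\mathbb E|B^{(n)}x|^q,\qquad r(q)=\lim_n\big(\mathbb E\|B^{(n)}\|^q\big)^{1/n}.
$$

By submultiplicativity, the limit is also an infimum. By irreducibility, the images of any $x\ne0$ under products of length less than $\ell$ span the block.

**Construction when $r(q)\ne1$.** If $r(q)<1$, then $\phi=-\sum_{n\ge0}P_n$ satisfies the required inequality on the block.

Suppose $r(q)>1$. The spanning property and compactness give

$$
\sum_{j<\ell}\mathbb E|FB^{(j)}x|^q\ge c\|F\|^q|x|^q\qquad\text{for every matrix }F .
$$

Hence $\phi=\sum_{j<\ell}\sum_{i<n+j}P_i$ satisfies

$$
\mathbb E\phi(Bx)-\phi(x)=\sum_{j<\ell}\big(P_{n+j}(x)-|x|^q\big)\ge\big(c\,r(q)^n-\ell\big)|x|^q .
$$

This suffices for large $n$.

Now suppose $r(q)\ne1$ on every block. By (3), the function $\phi_j$ of the $j$-th block satisfies

$$
\mathbb E\phi_j\big((Mx)_j\big)-\phi_j(x_j)\ge\tfrac12|x_j|^q-C\sum_{i>j}|x_i|^q .
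$$

A sum of the $\phi_j$ with sufficiently rapidly increasing weights proves the lemma.

**Existence of such a $q$.** Suppose that no $q\in J$ works. Then on some block, $r(q_n)=1$ along a strictly increasing sequence $q_n\to\sup J$.

For $0<q<q_n$, Jensen's inequality gives $r(q)\le1$. Log-convexity at the points $q<q_n<q_{n+1}$ gives $r(q)\ge1$. Thus $r=1$ on $(0,2)$. Since $r(1)^2\le r(2)\le C^{2-q}r(q)$ for $q<2$, we obtain $r(1)=r(2)=1$.

The map $Q\mapsto\mathbb E B^\top QB$ preserves the positive semidefinite cone and has spectral radius $r(2)=1$. By the Perron–Frobenius theorem for cones, it fixes some non-zero $Q\succeq0$. The kernel of $Q$ is invariant under every value of $B$, so $Q\succ0$. Use the Euclidean norm defined by $Q$. Then $\mathbb E|Bx|^2=|x|^2$, and $\mathbb E|B^{(j)}x|$ is non-increasing in $j$.

If $\mathbb E|B^{(\ell)}x|<1$ for every unit vector $x$, compactness gives $r(1)<1$. So equality holds for some unit $x$. Then $|B^{(j)}x|$ has mean $1$ and variance $0$ for every $j\le\ell$. Consequently the block is spanned by vectors $z$ with $|Bz|=1$ for every minibatch.

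Let $M_k$ and $B_k$ correspond to the minibatch containing only example $k$. Since $m\ge2$, the matrix $(B_k+(m-1)B_l)/m$ is also a value of $B$. Strict convexity of the norm gives $B_kz=B_lz$. Thus all the $B_k$ coincide.

To reach a contradiction, use the coordinates $(y,y-u)$ and put $D=\operatorname{diag}(\mathbf 1-\alpha)$. With bars denoting averages over $k$,

$$
M_k=\begin{pmatrix}I+D-H_k&-D\\ I&0\end{pmatrix},\qquad
\sum_k(M_k-\bar M)^2=\begin{pmatrix}\sum_k(H_k-\bar H)^2&0\\0&0\end{pmatrix}.
$$

By Assumption 1 and symmetry, $\sum_k(H_k-\bar H)^2\succ0$. So $\Pi=\operatorname{diag}(I,0)$ is a polynomial without constant term in the second matrix.

Passing to our block is a homomorphism $\pi$ on the algebra generated by $I$ and the $M_k$. It annihilates each $M_k-\bar M$, and therefore annihilates $\Pi$. Hence

$$
B_k=\pi\big((I-\Pi)M_k(I-\Pi)\big)=\pi(0)=0 .
$$

This contradicts $r(2)=1$. ∎

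## B Proof of Theorem 2

Take $a\le1$ and a small $\varepsilon\in(0,1]$. Start at a time $t_0$ with $T_{t_0}\le1$, from a state with $|x_{t_0}|,|v_{t_0}|\le\varepsilon$ and arbitrary $\alpha_{t_0}$. Let $\tau$ be the first time at which $|x_t|$ or $|v_t|$ exceeds $\varepsilon$.

Put $G_t=\sqrt\lambda\operatorname{diag}(g_t)\preceq I$. For $t<\tau$,

$$
\begin{aligned}
u_{t+1}&=(\mathbf 1-\alpha_{t+1})\odot u_t-\tilde H_{t+1}y_t+e_{t+1}+\nu_{t+1},\\
y_{t+1}&=y_t+G_{t+1}u_{t+1},
\end{aligned}\tag{4}
$$

where $\nu_{t+1}=(2aT_{t+1}G_t)^{1/2}\zeta_{t+1}$. Here $|e_{t+1}|\le\omega|y_t|$, and $G_t,G_{t+1}$ are within $\omega$ of $I$. The number $\omega$ tends to zero with $\varepsilon$, and we take $\omega\le1/2$. Note that $\alpha_{t+1}$ is $\mathcal F_t$-measurable.

For a horizon $n$, write $\sum'$ for $\mathbb E\sum_{t_0\le t<n\wedge\tau}$, and put

$$
S_q=\sum\nolimits'|x_t|^q,\qquad \Theta_q=\sum_{t=t_0}^nT_t^{q/2}.
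$$

Constants below depend only on the law of $\tilde H$ and, in case 2, on $\gamma$.

**Step 1: large weights contribute little.** We claim that for some $R$ and for $q\in\{2,4\}$,

$$
S_q\le C\Big[1+a^{q/2}\Theta_q+\sum\nolimits'\mathbf 1\{|\alpha_{t+1}|_\infty\le R\}|x_t|^q\Big].\tag{5}
$$

Suppose $t<\tau$ and $|\alpha_{t+1,i}|>R$, with $i$ chosen $\mathcal F_t$-measurably. By Assumption 1 and compactness, two minibatches give values of $(\tilde Hy_t)_i$ that differ by at least $c|y_t|$. Whatever the value of $\zeta_{t+1}$, one of them gives $|u_{t+1,i}|\ge c|y_t|/4$, provided $\varepsilon$ is small. Therefore

$$
|y_t|^q\le C\,\mathbb E\big[\min(|u_{t+1,i}|,1)^q\mid\mathcal F_t\big].
$$

If $t+2<n\wedge\tau$, then $|1-\alpha_{t+2,i}|\ge R-2$, and (4) gives

$$
(R-2)|u_{t+1,i}|\le|x_{t+2}|+C|x_{t+1}|+|\nu_{t+2}| .
$$

At most two indices $t<n\wedge\tau$ are not covered by this bound. Hence

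$$
\sum\nolimits'\mathbf 1\{|\alpha_{t+1}|_\infty>R\}|y_t|^q\le C+C(R-2)^{-q}\big(S_q+a^{q/2}\Theta_q\big).
$$

Also $|u_t|\le2(|y_t|+|y_{t-1}|)$ for $t_0<t<\tau$, so $S_q\le C+C\sum'|y_t|^q$. Taking $R$ large proves (5).

**Step 2: bounded weights.** Fix an interval $J$ as in Lemma 1. By that lemma, continuity and compactness, there are finitely many exponents $q_j\in J$, homogeneous functions $\phi_j$, and compactly supported Lipschitz cutoffs $\chi_j:\mathbb R^d\to[0,1]$ with two properties. First, $\sum_j\chi_j\ge1$ on $\{|\alpha|_\infty\le R\}$. Second,

$$
\mathbb E\phi_j(M(\alpha)x)-\phi_j(x)\ge\tfrac12|x|^{q_j}\qquad\text{for }\alpha\in\operatorname{supp}\chi_j .
$$

Put $Y_t=\chi_j(\alpha_t)\phi_j(x_t)$, so that

$$
Y_{t+1}-Y_t=\chi_j(\alpha_{t+1})\big(\phi_j(x_{t+1})-\phi_j(x_t)\big)+\big(\chi_j(\alpha_{t+1})-\chi_j(\alpha_t)\big)\phi_j(x_t).
$$

For small $\varepsilon$ and $t<\tau$, (3) and (4) bound the conditional mean of this increment from below by

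$$
\tfrac14\chi_j(\alpha_{t+1})|x_t|^{q_j}-C(aT_t)^{q_j/2}-C|x_t|^{q_j}\big(|x_t|^2+T_t\big).
$$

If $\chi_j(\alpha_{n\wedge\tau})\ne0$, then (4) gives $|x_{n\wedge\tau}|\le C(1+|\nu_{n\wedge\tau}|)$. So $\mathbb E|Y_{n\wedge\tau}|\le C(1+a^{q_j/2}\Theta_{q_j})$. Summing the increments yields

$$
\sum\nolimits'\chi_j(\alpha_{t+1})|x_t|^{q_j}\le C\Big[1+a^{q_j/2}\Theta_{q_j}+\sum\nolimits'|x_t|^{q_j}\big(|x_t|^2+T_t\big)\Big].\tag{6}
$$

**Step 3: the kinetic energy falls short.** We show that

$$
\limsup_{n\to\infty}S_2/\Theta_2\le\tfrac12 .\tag{7}
$$

In case 1, take $J=(1,2)$. Then $|x_t|^2\le|x_t|^{q_j}\le\varepsilon$, so (5) and (6) give $S_2\le C(1+\varepsilon S_2+\varepsilon\Theta_2)$. Since $\Theta_2\to\infty$, (7) holds for small $\varepsilon$.

In case 2, first take $J=(3,4)$. Then

$$
|x_t|^4\le|x_t|^{q_j},\qquad |x_t|^{q_j}(|x_t|^2+T_t)\le\varepsilon\big(2|x_t|^4+T_t^2\big).
$$

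For small $\varepsilon$, (5) and (6) give $S_4\le C(1+\Theta_3)$.

Next take $J=(2,\min\{3,2/\gamma\})$, with $2/0=\infty$. The last sum in (6) is now at most $2S_4+\Theta_4\le C(1+\Theta_3)$. Karamata's theorem gives

$$
\Theta_q\sim\frac{nT_n^{q/2}}{1-\gamma q/2}\to\infty\qquad\text{whenever }\gamma q<2 .
$$

Since $q_j<3$ and $T_t\to0$, the right side of (6) is at most $(Ca^{q_j/2}+o(1))\Theta_{q_j}$. By Hölder's inequality,

$$
\sum\nolimits'\chi_j(\alpha_{t+1})|x_t|^2\le n^{1-2/q_j}\Big(\sum\nolimits'\chi_j(\alpha_{t+1})|x_t|^{q_j}\Big)^{2/q_j}\le(Ca+o(1))\,nT_n .
$$

Now (5) gives $\limsup S_2/\Theta_2\le Ca$. This proves (7) for $a\le a_0=\min\{1,1/(2C)\}$.

**Step 4: very negative weights cause an exit.** We claim that there are $R_1,p_0>0$ with the following property. Suppose $t<\tau$, all coordinates of $\alpha_t$ are at most $-R_1$, and either $x_t\ne0$ or $a>0$. Then $\mathbb P(\tau<\infty\mid\mathcal F_t)\ge p_0$.

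Put $b=\sqrt{aT_{t+1}}$. With probability bounded below, $|u_{t+1}|\ge c(|y_t|+b)$. This follows from the minibatch argument of Step 1 if $|y_t|\ge b$, and from the Gaussian term otherwise. If $|y_t|+b=0$, then $u_{t+1}=(\mathbf 1-\alpha_{t+1})\odot u_t\ne0$. So with probability bounded below,

$$
u_{t+1}\ne0,\qquad|y_{t+1}|+b\le K|u_{t+1}|,
$$

for a constant $K\ge2$. Independently, with probability at least $1/2$, we have $|\zeta_{t+1+j}|\le C2^{j-1}$ for all $j\ge1$.

On these events we check by induction that, until time $\tau$, the norm $|u|$ at least doubles at each step and $|y|\le K|u|$. Doubling bounds the total increase of each weight by $3$. It also gives $|\nu_{t+j+1}|\le CK|u_{t+j}|$. Hence, for large $R_1$,

$$
|u_{t+j+1}|\ge(R_1-2-CK)|u_{t+j}|\ge2|u_{t+j}| .
$$

Then $|y_{t+j+1}|\le(K/2+1)|u_{t+j+1}|\le K|u_{t+j+1}|$. This closes the induction, and so $\tau<\infty$.

**Step 5: conclusion.** Let $Z$ be the event that $a=0$ and $x_t=0$ for some $t$. That state is absorbing.

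By Step 4 and Lévy's zero–one law, almost surely on $\{\tau=\infty\}\setminus Z$ we have $\max_i\alpha_{n,i}>-R_1$ for all large $n$. Summing the update for $\alpha$ then gives

$$
\sum_{t_0\le t<n}|u_t|^2\ge\Theta_2-O(1).
$$

Fatou's lemma and (7) imply $\mathbb P(\{\tau=\infty\}\setminus Z)\le1/2$.

Now start from an arbitrary state, and let

$$
E_r=\{|x_t|,|v_t|\le\varepsilon\text{ for all }t\ge r\}\setminus Z .
$$

We have shown that $\mathbb P(E_r\mid\mathcal F_{t_0})\le1/2$ for all large $t_0$. Lévy's law gives $\mathbb P(E_r)=0$.

Finally, suppose $\limsup|\theta_t-\theta^*|<\varepsilon_0$. By (1), eventually $|v_t|=O(\varepsilon_0^2)$ and $|u_t|=O(\varepsilon_0)$. For small $\varepsilon_0$, either $Z$ or some $E_r$ therefore occurs. ∎

## C Proof of Theorem 3

Let $Q(x)=\sum_{n\ge0}\mathbb E|M(\bar\alpha)^{(n)}x|^2$. This sum is finite by stability and submultiplicativity. It satisfies $Q(x)\ge|x|^2$ and $\mathbb EQ(M(\bar\alpha)x)=Q(x)-|x|^2$.

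Define $\tau$ as in Section B, but also stop when $|\alpha_t-\bar\alpha|>\varepsilon$. If $\varepsilon$ is small and $T_{t_0}\le\varepsilon$, then (3) and (4) give, for $t<\tau$,

$$
\mathbb E[Q(x_{t+1})\mid\mathcal F_t]\le Q(x_t)-\tfrac12|x_t|^2+CT_{t+1}.
$$

Therefore

$$
\mathbb E\sum_{t_0\le t\le\tau}|x_t|^2\le C\Big(|x_{t_0}|^2+\sum_{t>t_0}T_t\Big).
$$

For a late and close start, Markov's inequality makes the sum on the left arbitrarily small with probability at least $1-\delta$. On that event, (1) keeps $|x_t|$, $|v_t|$ and $|\alpha_t-\bar\alpha|$ below $\varepsilon$ up to and including time $\tau$. Thus $\tau=\infty$ and $x_t\to0$. ∎

## D Proof of Corollary 4

Let $\alpha_t$ now denote the weights after the first half-update of step $t$, and put $D=\operatorname{diag}(e^{-\alpha_{t+1}/2})$. In the notation of (4), the splitting scheme reads

$$
\begin{aligned}
\alpha_{t+1}&=\alpha_t+u_t\odot u_t-\tfrac12(T_t+T_{t+1})\mathbf 1,\\
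u_{t+1}&=D^2u_t+D\big(-\tilde H_{t+1}y_t+e_{t+1}+\nu_{t+1}\big),\\
y_{t+1}&=y_t+\tfrac12G_{t+1}(u_t+u_{t+1}).
\end{aligned}
$$

In the coordinates $(y,y-u/2)$, its linearization is

$$
M_k=\begin{pmatrix}2I+D^2-DH_k/2&-(I+D^2)\\2I&-I\end{pmatrix}.
$$

Only the final algebraic argument of Section A changes. The matrix $D\sum_k(H_k-\bar H)D(H_k-\bar H)$ is invertible, so again $\pi(\Pi)=0$. Moreover,

$$
(I-\Pi)M_k\Pi M_k(I-\Pi)=\operatorname{diag}\big(0,-2(I+D^2)\big).
$$

The same polynomial argument gives $\pi(I-\Pi)=0$. Then $\pi(I)=0$, which is impossible. So Lemma 1 holds for this scheme.

In Section B, also stop when $|\alpha_t|_\infty>R+1$, and cover the cube of radius $R+2$ in Step 2. Steps 1 and 4 are then unnecessary. The remaining steps show that, outside $Z$, the process almost surely does not remain forever in the region that defines $\tau$. This is the claim. ∎

## E Proof of Theorem 5

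Normalize $U(\theta^*)=0$, so that $s\asymp U$. Take $\gamma\le0.1$. Write $\mathcal LF$ for the drift of a process $F$, and put

$$
\tilde s=s(\theta)+AT,\qquad\rho^2=p^2+\xi^2,\qquad\mathcal E=1+U(\theta)+\rho^2/2 .
$$

Itô's formula gives

$$
d\mathcal E=(\tilde s-T\xi)\,dt+p\sqrt{2\tilde s}\,dW .\tag{8}
$$

For $\xi\ge1$, define $\psi=\arctan(p/\xi)$, $y=\theta+\psi$ and $w=\xi/\rho^2=\cos^2\psi/\xi$. The drift of $y$ equals $-wU'(\theta)+pT/\rho^2-2\tilde s\xi p/\rho^4$. Hence

$$
\begin{aligned}
dy&=\big(-wU'(y)+O(|\psi|/\xi)\big)dt+w\sqrt{2\tilde s}\,dW,\\
d\psi&=dy-\xi\tan\psi\,dt .
\end{aligned}\tag{9}
$$

Choose $\delta\in(0,1/2)$ such that $s$ and $U''$ are bounded below by positive constants within distance $2\delta$ of $\mathcal M$. Define

$$
\mathcal T(R)=\{\xi\ge R,\ |\psi|\le\delta/2,\ \operatorname{dist}(y,\mathcal M)\le\delta/2\}.
$$

We show that $\mathcal T(R)$ traps the process with probability bounded below, and then that it is visited at arbitrarily late times.

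**Step 1: a priori bounds.** By (8), $\mathcal L\sqrt{\mathcal E}\le C$. This excludes explosion. The maximal inequality and Borel–Cantelli along dyadic times give $\mathcal E_t=O(t^4)$ almost surely.

Put $Z=U+p^2/2+T$. Then $\tilde s\le C_1Z$ and $\tilde s+p^2\ge cZ$. Set $R_1=C_1+1$. When $\xi\le-R_1$ and $t$ is large,

$$
\mathcal L\log Z=\frac{-\xi p^2+\tilde s+\dot T}{Z}-\frac{\tilde sp^2}{Z^2}\ge\frac{p^2+\tilde s}{Z}-\frac\gamma t\ge c .
$$

The martingale part of $\log Z$ has a bounded rate of quadratic variation. By the exponential martingale inequality and Borel–Cantelli, its increment over $[n,n+n^{\gamma/2}]$ is almost surely $o(n^{\gamma/2})$. But $|\log Z_t|=O(\log t)$. So for large integers $n$, this interval contains a time at which $\xi>-R_1$. Since $\dot\xi\ge-T$, eventually $\xi_t\ge-R_1-1$.

While this lower bound holds, $\mathcal L\mathcal E\le C$. Apply the same maximal inequality from each integer time, stopping when the bound fails. It gives $\mathcal E_t=O(t^{1.2})$. Thus, almost surely,

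$$
\xi_t\ge-R_1-1\ \text{ eventually},\qquad\xi_t=O(t^{0.6}).\tag{10}
$$

**Step 2: trapping.** Fix an even $k\ge4$ with $k\gamma>1$, and put $l=k/2-1$. For $\theta^\dagger\in\mathcal M$, let $z=y-\theta^\dagger$ and

$$
\mathcal D=\{|z|<\delta,\ |\psi|<\delta,\ \xi>R_0\}.
$$

On $\mathcal D$ we have $w\asymp1/\xi$, $\mathcal E\asymp\xi^2$, $zU'(y)\ge cz^2$ and $\tilde s\ge c$. For large $R_0$, Young's inequality applied to (9) and (8) gives

$$
\begin{aligned}
\mathcal L(z^{2k}+\psi^{2k})&\le-cz^{2k}/\xi-c\xi\psi^{2k}+C\xi^{-k-1},\\
\mathcal L\mathcal E^{-l}&=-l\mathcal E^{-l-1}\big(\tilde s-T\xi-(l+1)\tilde sp^2/\mathcal E\big)\\
&\le-c\xi^{-k}+C\xi^{-k}\psi^{2k}+CT^k .
\end{aligned}
$$

Define

$$
Y=z^{2k}+\psi^{2k}+(2R_0^2/\mathcal E)^l+C'\int_t^\infty T_u^k\,du .
$$

Note that $(2R_0^2)^l\xi^{-k}\le2^lR_0^{-2}$ on $\mathcal D$. Taking first $R_0$ and then $C'$ large, we obtain

$$
\mathcal LY\le-c\big(z^{2k}+\psi^{2k}+\xi^{1-k}\big)/\xi\qquad\text{on }\mathcal D .
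$$

On $\partial\mathcal D$ we have $Y\ge\delta^{2k}$. At a late start in $\mathcal T(R')$, with $R'$ large, we have $Y\le\delta^{2k}/2$ for the nearby $\theta^\dagger$. So with probability at least $1/2$, the process never leaves $\mathcal D$.

On that event, $Y$ converges and its drift is integrable. By (10), $\int^\infty dt/\xi=\infty$. Therefore $\liminf(z^{2k}+\psi^{2k}+\xi^{1-k})=0$. It follows that $Y\to0$ and $\theta_t\to\theta^\dagger$.

**Step 3: accessibility.** Fix $R\ge1$ and a compact set of states on which $(\theta,p)\ne(\theta^*,0)$. We claim that from this set, at late times, the probability of lying in $\mathcal T(R)$ one time unit later is bounded below.

First take $T\equiv0$ and $\theta\ne\theta^*$. Choose a smooth path with the given initial position and velocity that avoids $\theta^*$ and ends at rest in $\mathcal M$. Let it oscillate enough that $\xi+\int\dot\theta^2>R$. This path is produced by the control

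$$
\dot W=\big(\ddot\theta+U'(\theta)+\xi\dot\theta\big)/\sqrt{2s(\theta)} .
$$

The coefficients are smooth near the path, and there is no Stratonovich correction. By the support theorem (Stroock and Varadhan, 1972), every tube around such a controlled path has positive probability. If $\theta=\theta^*$ and $p\ne0$, the process leaves $\theta^*$ immediately, and the Markov property reduces this to the previous case.

The coefficients are locally Lipschitz and converge uniformly as $T\to0$. So the probability of ending in the interior of $\mathcal T(R)$ is lower semicontinuous in the initial state and in this limit. Compactness proves the claim.

The set $\mathcal T(R)\cap\{\xi\le R'\}$ is compact. Combining the claim with Step 2, any late visit to $\mathcal T(R)$ leads to convergence to a point of $\mathcal M$ with probability bounded below. By Lévy's zero–one law, it remains to find $R_2$ such that $\mathcal T(R_2)$ is almost surely visited at arbitrarily late times. The constants $R_2$ and $\kappa$ below do not depend on $\gamma$.

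**Step 4: outside the trap, the friction is often bounded.** For $\xi\ge R_2$, put

$$
V=U(y)+K\xi^{-2}+b\log\mathcal E,\qquad\Delta=\big(U'(y)^2+\psi^2+T\big)/\xi .
$$

We choose $b$ small, then $K$ large, then $R_2$ large. By (8) and (9),

$$
\begin{aligned}
\mathcal LU(y)&=-wU'(y)^2+O\big(|U'(y)\psi|/\xi\big)+w^2\tilde sU''(y),\\
\mathcal L\xi^{-2}&\le-2\psi^2/\xi+2T/\xi^3,\\
\mathcal L\log\mathcal E&\le(\tilde s-T\xi)/\mathcal E .
\end{aligned}
$$

Consider a state outside $\mathcal T(R_2)$. If $|\psi|>\delta/2$, the term $-2K\psi^2/\xi$ dominates, and $\mathcal LV\le-c\Delta$. Otherwise $y$ is at distance more than $\delta/2$ from $\mathcal M$, and

$$
\mathcal LV\le-c\Delta+\tilde s\big(w^2U''(y)+b/\mathcal E\big).
$$

When $y$ is near a local maximum, the last term is non-positive by the choice of $b$. Elsewhere, the only zero of $U'$ is $\theta^*$, so $\tilde s\le C(U'(y)^2+\psi^2+T)$. The last term is then $O(\Delta/\xi)$. Hence $\mathcal LV\le-c\Delta$ on $\{\xi\ge R_2\}\setminus\mathcal T(R_2)$. The quadratic variation of $V$ has rate at most $C\Delta$ there.

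Extend $V$ to all states by

$$
V=\chi(\xi)U(y)+(1-\chi(\xi))\max U+f(\xi)+b\log\mathcal E\ \ge0 .
$$

Here $\chi$ increases smoothly from $0$ at $R_2/2$ to $1$ at $R_2$. The function $f$ is a smooth non-increasing extension of $K\xi^{-2}$ with bounded derivative. These functions contribute $(\chi'(U(y)-\max U)+f')(p^2-T)\le C$ to the drift. So on $\{\xi<R_2\}$, both $\mathcal LV$ and the rate of quadratic variation are at most $C$.

Let $N_0$ be the event that $\mathcal T(R_2)$ is eventually avoided. Put

$$
L_t=\int_1^t\mathbf 1\{\xi<R_2\}\,du,\qquad I_t=\int_1^t\mathbf 1\{\xi\ge R_2\}\Delta\,du .
$$

On $N_0$, the strong law for continuous local martingales and $V\ge0$ give $I_t\le CL_t+O(1)$. By (10), $I_t\ge c(t-1-L_t)t^{-0.7}$ for a random $c>0$. Hence $L_t\ge ct^{0.3}$ eventually.

Moreover, $\int_1^t\mathbf 1\{\xi<R_2\}(p^2-T)\,du$ is the increment of $\min(\xi,R_2)$, so it is bounded above. Thus the time spent in $\{\xi<R_2,\ |p|>1\}$ is $o(L_t)$. We conclude that on $N_0$, for large $t$, the process spends time at least $ct^{0.3}$ before $t$ in

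$$
\mathcal K=\{-R_1-1\le\xi\le R_2,\ |p|\le1\}.
$$

**Step 5: escape has polynomial probability.** Near $\theta^*$, write $x=(\theta-\theta^*,p)$. Fix a small $r_0\le1/4$. Suppose that $r=\max(|x|,\sqrt T)\le r_0$ and $-R_1-2\le\xi\le R_2+1$. We claim that $|x|$ reaches $2r$ within one time unit, with probability at least a constant $\varpi\in(0,1)$.

Until $|x|$ reaches $2r$, the drift and diffusion coefficient of $p$ are $O(r)$. So its martingale part must stay in $[-Cr,Cr]$. Let $h>0$ be a small constant.

Suppose first that $|\theta-\theta^*|\ge hr$ or $\sqrt T\ge hr$. Since $|\dot\theta|\le2r$, the martingale accumulates quadratic variation at least $c_hr^2$ within time $1/2$, unless $|x|$ has already reached $2r$. Represent the martingale as a time-changed Brownian motion. By scaling, that Brownian motion leaves $[-Cr,Cr]$ by time $c_hr^2$ with a positive probability independent of $r$. This proves the claim in the first case.

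Otherwise $|p|\ge r/2$. There is a fixed $t_1\le1/2$ such that, with probability at least $1/2$, the momentum changes by at most $r/4$ until time $t_1$ or until $|x|$ reaches $2r$. Taking $h=t_1/8$, we either succeed or enter the first case. The claim follows.

Start in $\mathcal K$ at a late time $t$. At most $1+\frac12\log_2(1/T_t)$ successive doublings bring $|x|$ above $r_0$. During them $\xi$ changes by at most $1$, because the values $4r^2$ form a geometric series and $T_t\log(1/T_t)\to0$. Step 3 then applies. So $\mathcal T(R_2)$ is reached within time $\log t$ with probability at least

$$
cT_t^{\kappa},\qquad\kappa=\tfrac12\log_2(1/\varpi).
$$

**Step 6: conclusion.** Starting from a late time, define trials as follows: $t_{j+1}$ is the first visit to $\mathcal K$ after $t_j+\log t_j$. On $N_0$, Step 4 gives at least $ct^{0.3}/\log t$ trials before time $t$. By Step 5, their conditional success probabilities sum to at least $ct^{0.3-\gamma\kappa}/\log t$.

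Set $\gamma_0=\min\{0.1,\,0.2/\kappa\}$. For $\gamma\le\gamma_0$ this sum diverges. By the conditional Borel–Cantelli lemma, infinitely many trials reach $\mathcal T(R_2)$, almost surely on $N_0$. Hence $\mathbb P(N_0)=0$, and Step 3 completes the proof. ∎
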